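# Subdifferentials of a perturbed minimal time function for dissipative evolution equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the perturbed minimal time function $T^f$ of the system $\dot y\in Ay+U$, where $U$ is bounded, closed and convex, and the quasi-m-dissipative operator $A$ may be unbounded, nonlinear and multivalued. We work at a point $x\in D(A)$ where $f$ satisfies a one-sided center Lipschitz condition with a small constant. In a reflexive space with Fréchet differentiable norm, every Fréchet subgradient of $f$ whose Hamiltonian is at most one is shown to be a Fréchet subgradient of $T^f$. There are no others if, in addition, the norm has the Kadec–Klee property, $Ax$ is a singleton, and either $U$ has interior points or $f$ is center Lipschitz. For linear generators on arbitrary Banach spaces, we determine exactly which Fréchet and proximal subgradients pass from every such $f$ to $T^f$. Proximal estimates for nonlinear $A$ are obtained in Hilbert spaces.

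**Keywords** Perturbed minimal time function · Subdifferentials · m-Dissipative operator · Adjoint semigroup

## 1 Introduction

Let $X$ be a real Banach space, $U\subset X$ a nonempty bounded closed convex set, and $f:X\to(-\infty,+\infty]$ a proper function. Let $A:X\rightrightarrows X$ be an operator such that $A-\omega I$ is m-dissipative for some $\omega\ge0$. Consider the control system

$$\dot y(r)\in Ay(r)+u(r),\qquad u(r)\in U. \tag{1.1}$$

Write $T(z,s)$ for the infimum of the times in which a mild solution of (1.1) can go from $z$ to $s$, with $T(z,z)=0$ and $\inf\emptyset=+\infty$. The perturbed minimal time function is

$$T^f(z):=\inf_{s\in X}\{T(z,s)+f(s)\},\qquad z\in X. \tag{1.2}$$

When $A=0$, we have $T(z,s)=\inf\{t\ge0:s-z\in tU\}$, and (1.2) is the function of Zhang, He and Jiang [23]. When $f$ is the indicator function $I_S$ of a set $S$, it is the minimal time function $T_S$. The class (1.1) also contains the $p$-Laplacian and porous medium equations, all gradient flows of proper lower semicontinuous convex functions on Hilbert spaces and, after an equivalent renorming, all linear $C_0$-semigroups.

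At a point $x\in D(A)$ with $T^f(x)=f(x)$, we ask whether

$$\partial T^f(x)=\partial f(x)\cap\{\xi\in X^*:H(\xi)\le1\},\qquad H(\xi):=\sup_{a\in Ax,\ u\in U}\langle-\xi,a+u\rangle, \tag{1.3}$$

where $\partial$ is the Fréchet or the proximal subdifferential.

For $A=0$, formula (1.3) was established for $T_S$ in [5,11,13] and for perturbed distance functions in [21]. The main theorems of [23] prove it when $f$ is center Lipschitz at $x$ with constant $L<1/\sup_{u\in U}\|u\|$. Nam [16] allowed more general kernels and required the center Lipschitz condition only on $\operatorname{dom}f$. Further developments are due to Nam and Cuong [17], Ivanov and Thibault [12], and Hantoute and Zakaryan [10]. All these papers concern infimal convolutions, which correspond to constant dynamics.

For state-dependent dynamics and $f=I_S$, Wolenski and Zhuang [22] and Nguyen [19] treated Lipschitz differential inclusions in $\mathbb R^n$. Jiang, He and Sun treated linear control systems [14], and a class of semilinear systems in Banach spaces with a ball as target [15]. Hamilton–Jacobi equations with unbounded terms are studied in [1,4,20]. We know of no earlier proof of (1.3) for general nonlinear m-dissipative operators.

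The difficulty is that trajectories of (1.1) near $x$ may have arbitrarily large speed, may fail to be differentiable, and in general cannot be reversed. Our main result, Theorem 3.1, shows that the Fréchet formula nevertheless holds under the conditions listed in the abstract. Those conditions include no continuity, compactness or gradient structure of $A$. The new step uses the resolvent of $A$ to approximate a given functional by the derivative of the distance to a point of $D(A)$, while controlling the Hamiltonian. Bénilan's integral inequality then takes the place of an estimate on velocities.

We also describe the limits of the formula. Suppose $A$ is linear. For the class of costs considered below, the Fréchet formula always holds if and only if the adjoint semigroup is strongly continuous, and the proximal formula always holds if and only if $A$ is bounded (Corollaries 3.3 and 4.1). For nonlinear $A$, our proximal result is a two-sided estimate, and equality can fail even on the real line. Points outside $D(A)$ are not treated.

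## 2 Preliminaries

Let $\sigma_K(\xi):=\sup_{z\in K}\langle\xi,z\rangle$ be the support function of $K$, so that $H(\xi)=\sigma_{Ax}(-\xi)+\sigma_U(-\xi)$. For a function $\psi$ finite at $x$, we use two subdifferentials.

- The *Fréchet subdifferential* $\partial^F\psi(x)$ consists of the $\xi\in X^*$ with $\psi(x+v)-\psi(x)-\langle\xi,v\rangle\ge-o(\|v\|)$ as $v\to0$.
- The *proximal subdifferential* $\partial^P\psi(x)$ is defined in the same way, with $O(\|v\|^2)$ in place of $o(\|v\|)$.

The *Kadec–Klee property* means that $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$. If the norm is Fréchet differentiable on $X\setminus\{0\}$, its derivative $j$ is norm-to-norm continuous there. By Šmulyan's lemma, $\|v\|=1$, $\|\eta_n\|\le1$ and $\langle\eta_n,v\rangle\to1$ then imply $\eta_n\to j(v)$; see [7, Chap. I].

Put $[v,w]:=\lim_{h\downarrow0}(\|v+hw\|-\|v\|)/h$. We use the following standard facts from [2, Chaps. 3 and 4] and [6].

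- For $\lambda>0$ with $\lambda\omega<1$, the resolvent $J_\lambda=(I-\lambda A)^{-1}$ is defined on $X$ and is $(1-\lambda\omega)^{-1}$-Lipschitz. If the norm is differentiable, then $\langle j(p-q),b-c\rangle\le\omega\|p-q\|$ for $b\in Ap$, $c\in Aq$ and $p\ne q$.
- Every initial point in $\overline{D(A)}$ and forcing $u\in L^1(0,t;X)$ determine a unique mild solution, which is continuous with values in $\overline{D(A)}$. Mild solutions can be restricted and concatenated. If $b\in Ap$, the constant $p$ is a solution with forcing $-b$.
- (Bénilan's inequality) Solutions $y,\bar y$ with forcings $u,\bar u$ satisfy, for $r_1\le r_2$,
$$\|y(r_2)-\bar y(r_2)\|\le\|y(r_1)-\bar y(r_1)\|+\int_{r_1}^{r_2}\big(\omega\|y-\bar y\|+[y-\bar y,u-\bar u]\big)\,dr. \tag{2.1}$$
- (Crandall–Liggett estimate) Let $u$ be constant, $b\in Ay(0)$ and $\omega t\le1/2$. Put $y_0=y(0)$ and $y_k=J_{t/n}(y_{k-1}+tu/n)$. Then, with an absolute constant $c_0$,
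$$\|y(t)-y_n\|\le c_0\,t\,n^{-1/2}\|b+u\|. \tag{2.2}$$

A *trajectory* is a mild solution on some $[0,t]$ whose forcing is strongly measurable with values in $U$. Every point of $X$ also counts as a trajectory with $t=0$. Thus $T^f\le f$, and $T^f(y(0))\le t+T^f(y(t))$ along every trajectory. Let

$$S_0:=\{z\in\operatorname{dom}f:T^f(z)=f(z)\}.$$

For $x\in S_0$, the inequality $T^f\le f$ gives

$$\partial^FT^f(x)\subset\partial^Ff(x),\qquad\partial^PT^f(x)\subset\partial^Pf(x). \tag{2.3}$$

From now on, fix $x\in D(A)\cap\operatorname{dom}f$ and put

$$M:=\inf_{a\in Ax}\sup_{u\in U}\|a+u\|,\qquad N:=\sup_{u\in U}\|u\|,\qquad C_0:=e^\omega\max\{1,M\}.$$

The *size* of a trajectory on $[0,t]$ is $\ell:=t+\|y(0)-x\|$. By (2.1) and Gronwall's lemma,

$$\|y(r)-x\|\le e^{\omega r}(\|y(0)-x\|+Mr),\quad\text{and hence}\quad\|y(r)-x\|\le C_0\ell\ \text{ if }\ell\le1. \tag{2.4}$$

Two conditions will be used.

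**(L)** There are $L\ge0$ and $\tau>0$ such that $LMe^{\omega\tau}<1$ and
$$f(s)\ge f(x)-\min\{L\|s-x\|,\tau\}\quad\text{for all }s\in X.$$
When $\omega=0$, we allow $\tau=+\infty$, with $e^{\omega\tau}=1$.

**(C)** Either $U$ has nonempty interior, or there are $g\in X$ and $\rho,C>0$ such that
$$T^f(z)\le f(x)+C\theta\quad\text{whenever }0<\theta\le\rho,\ z\in\overline{D(A)},\ \|z-x-\theta g\|\le\rho\theta. \tag{2.5}$$

**Remark 2.1** For $A=0$, the hypotheses of [23] and of [16, Corollary 2.4] imply (L). If $f\ge f(x)$, in particular if $f=I_S$, then (L) holds with $L=0$. Since $T^f\le f$, (2.5) holds with $g=0$ when $f$ is center Lipschitz at $x$, that is, when $|f(s)-f(x)|\le L'\|s-x\|$ for some $L'$ and all $s$. It also holds when $f=I_S$, $S$ is convex and $x+g\in\operatorname{int}S$.

Call $\xi\in X^*$ *Fréchet stable* if $\xi\in\partial^Ff(x)$ implies $\xi\in\partial^FT^f(x)$ for every $f$ satisfying (L). Define *proximally stable* in the same way. The function

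$$f_\xi(s):=\max\{\langle\xi,s-x\rangle,0\}$$

satisfies (L) and (C), and $\xi\in\partial^Pf_\xi(x)$. Finally, set

$$\Delta_\xi(\delta):=\sup\{\langle\xi,y(0)-y(t)\rangle-t:\ y\text{ is a trajectory of size at most }\delta\}\ge0.$$

The first proposition adapts the localization argument of [23,16].

**Proposition 2.1** *Condition (L) implies $x\in S_0$. If $\Delta_\xi(\delta)=o(\delta)$ as $\delta\downarrow0$, then $\xi$ is Fréchet stable. If $\Delta_\xi(\delta)=O(\delta^2)$, then $\xi$ is proximally stable.*

*Proof* Assume (L). Choose $\tau'>\tau$ with $\kappa:=1-LMe^{\omega\tau'}>0$, taking $\tau'=\infty$ if $\tau=\infty$. For a trajectory on $[0,t]$, write $d=\|y(0)-x\|$ and $E=t+f(y(t))-f(x)$. By (L) and (2.4),

$$E\ge\kappa t-Le^{\omega\tau'}d\quad\text{if }t\le\tau',\qquad E\ge\tau'-\tau\quad\text{if }t>\tau'.$$

Taking $d=0$ gives $x\in S_0$.

We must bound $E-\langle\xi,y(0)-x\rangle$ from below, uniformly over trajectories with $d$ small. This quantity is nonnegative if $E>\|\xi\|d$. Otherwise, for small $d$, the preceding estimates give $t\le Kd$, where $K=(\|\xi\|+Le^{\omega\tau'})/\kappa$. Then $\|y(t)-x\|\le C_0(K+1)d$, and

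$$E-\langle\xi,y(0)-x\rangle\ge\big(f(y(t))-f(x)-\langle\xi,y(t)-x\rangle\big)-\Delta_\xi((K+1)d).$$

The right-hand side is at least $-o(d)$ in the Fréchet case and at least $-O(d^2)$ in the proximal case. Take the infimum over all trajectories with the given initial point. □

We call $x$ a *regular point* of $A$ if $Ax=\{a\}$ and

$$J_\lambda(x+\lambda v)=x+\lambda(v+a)+o(\lambda)\quad\text{as }\lambda\downarrow0,\ \text{for each }v\in X. \tag{2.6}$$

**Proposition 2.2** *Let $x$ be regular and let (C) hold. Then (2.5) holds for some $g,\rho,C$. If also $x\in S_0$, then $H(\xi)\le1$ for every $\xi\in\partial^FT^f(x)$.*

*Proof* Fix $v\in X$ and $u\in U$. Let $y^t$ be the trajectory on $[0,t]$ with constant control $u$ that starts at $J_t(x+t(v-a))$. We claim that

$$y^t(0)=x+tv+o(t),\qquad y^t(t)=x+t(v+a+u)+o(t). \tag{2.7}$$

The first relation is (2.6). It shows that $b_t:=(y^t(0)-x)/t-v+a$, which belongs to $Ay^t(0)$, tends to $a$. Fix $n$. By (2.6) and the Lipschitz property of the resolvent, the map $z\mapsto J_{t/n}(z+tu/n)$ sends $x+tw+o(t)$ to $x+t(w+(a+u)/n)+o(t)$, for each $w\in X$. Apply this map $n$ times and use (2.2) to obtain

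$$\limsup_{t\downarrow0}t^{-1}\|y^t(t)-x-t(v+a+u)\|\le c_0n^{-1/2}\|a+u\|.$$

Letting $n\to\infty$ proves (2.7).

Suppose that $U$ contains the closed ball with center $u$ and radius $30\rho$, and put $g=-a-u$. We use a linear feedback, a standard device in controllability arguments. By (2.7), there is $\theta_0>0$ with $\omega\theta_0\le1$ such that, for each $0<\theta\le\theta_0$, some trajectory $\bar y$ with control $u$ satisfies

$$\|\bar y(0)-x-\theta g\|\le\rho\theta/4,\qquad\|\bar y(\theta/2)-x-\theta g/2\|\le\rho\theta/4.$$

Let $z\in\overline{D(A)}$ with $\|z-x-\theta g\|\le\rho\theta$, and put $k=\omega+14/\theta$. There is a mild solution $y$ on $[0,\theta/2]$ with $y(0)=z$ and forcing $u-k(y-\bar y)$. Indeed, by (2.1), some iterate of the corresponding solution map is a contraction of $C([0,\theta/2];X)$.

For $d(r)=\|y(r)-\bar y(r)\|$, inequality (2.1) reads

$$d(r_2)\le d(r_1)-\frac{14}{\theta}\int_{r_1}^{r_2}d(r)\,dr.$$

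Hence $d$ is nonincreasing and $8d(\theta/2)\le d(0)\le2\rho\theta$. It follows that $kd\le30\rho$, so the forcing takes values in $U$. It also follows that $\|y(\theta/2)-x-\theta g/2\|\le\rho\theta/2$.

Repeat the construction with $\theta/2,\theta/4,\dots$ in place of $\theta$. By continuity, the concatenated control steers $z$ to $x$ in time $\theta$. Thus (2.5) holds with $C=1$ and with $\min\{\rho,\theta_0\}$ in place of $\rho$.

Finally, let $x\in S_0$, $\xi\in\partial^FT^f(x)$, $u\in U$ and $\mu>0$. Apply (2.7) with $v=\mu g-a-u$. Then $y^t(t)=x+\mu tg+o(t)$, so (2.5) gives, for small $t$,

$$T^f(y^t(0))\le t+T^f(y^t(t))\le f(x)+t+C\mu t.$$

Therefore $\langle\xi,\mu g-a-u\rangle\le1+C\mu$. Let $\mu\downarrow0$ and take the supremum over $u$. □

Now let $A$ be the generator of a linear $C_0$-semigroup with $\|e^{tA}\|\le e^{\omega t}$. Every generator has this property in an equivalent norm, and renorming changes neither $T^f$ nor its subdifferentials. Write $e^{tA^*}:=(e^{tA})^*$ and

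$$n_\xi(t):=\|e^{tA^*}\xi-\xi\|,\qquad m_\xi(t):=\sup_{0\le r\le t}n_\xi(r),\qquad X^\odot:=\{\xi:m_\xi(t)\to0\text{ as }t\downarrow0\}.$$

The subspace $X^\odot$ is closed, and it equals $X^*$ when $X$ is reflexive. Moreover, $m_\xi(t)=O(t)$ if and only if $\xi\in D(A^*)$; see [8,18].

**Proposition 2.3** *Let $A$ be a linear generator. Then $x$ is regular. Every trajectory on $[0,t]$ with $\|y(0)-x\|=d$ satisfies*

$$\langle\xi,y(0)-y(t)\rangle-t\le d\,m_\xi(t)+t(H(\xi)-1)+Mt\,m_\xi(t), \tag{2.8}$$

*and for all $t,d\ge0$,*

$$\Delta_\xi(t+d)\ge d\,n_\xi(t)+t(H(\xi)-1)-Mt\,m_\xi(t). \tag{2.9}$$

*Furthermore, $\xi$ is Fréchet stable if and only if $\Delta_\xi(\delta)=o(\delta)$, and proximally stable if and only if $\Delta_\xi(\delta)=O(\delta^2)$.*

*Proof* Regularity follows from $J_\lambda(x+\lambda v)-x=\lambda J_\lambda(v+Ax)$. The variation of constants formula gives

$$y(t)-y(0)=(e^{tA}-I)(y(0)-x)+\int_0^te^{(t-r)A}(Ax+u(r))\,dr.$$

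Pairing with $-\xi$ yields (2.8). Taking the supremum over constant controls and over $\|y(0)-x\|\le d$ yields (2.9).

In the last assertion, sufficiency is Proposition 2.1. For necessity, we may assume $\xi\ne0$. Choose $q\in D(A)$ with $\langle\xi,q\rangle=1$. Given a trajectory $y$ of small size $\ell$, consider the trajectory

$$\tilde y(r)=y(r)+2C_0\|\xi\|\ell\,e^{rA}q.$$

We have $\langle\xi,e^{tA}q\rangle\ge1/2$, so $\langle\xi,\tilde y(t)-x\rangle\ge0$ by (2.4). Hence $T^{f_\xi}(\tilde y(0))\le t+\langle\xi,\tilde y(t)-x\rangle$. Since $\|e^{tA}q-q\|=O(t)$, we get

$$\langle\xi,y(0)-y(t)\rangle-t\le\langle\xi,\tilde y(0)-x\rangle-T^{f_\xi}(\tilde y(0))+O(\ell^2).$$

Here $\|\tilde y(0)-x\|=O(\ell)$. The right-hand side is therefore at most $o(\ell)$ if $\xi\in\partial^FT^{f_\xi}(x)$, and at most $O(\ell^2)$ if $\xi\in\partial^PT^{f_\xi}(x)$. □

## 3 Fréchet subdifferential of the perturbed minimal time function

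**Theorem 3.1** *Let $X$ be reflexive with Fréchet differentiable norm, and let $x\in D(A)\cap\operatorname{dom}f$.*

1. *Suppose that $X$ has the Kadec–Klee property, $Ax$ is a singleton, $x\in S_0$, and (C) holds. Then*
$$\partial^FT^f(x)\subset\partial^Ff(x)\cap\{\xi:H(\xi)\le1\}.$$
2. *Suppose that (L) holds. Then $x\in S_0$ and, whether or not $Ax$ is a singleton,*
$$\partial^Ff(x)\cap\{\xi:H(\xi)\le1\}\subset\partial^FT^f(x)\subset\partial^Ff(x).$$
3. *Suppose that $X$ is strictly convex with the Kadec–Klee property, and $Ax$ is bounded. Then $\xi$ is Fréchet stable if and only if $H(\xi)\le1$.*

*In particular, the Fréchet formula (1.3) holds under the hypotheses of assertions 1 and 2 together.*

*Proof* We first recall the classical demiclosedness property:

$$p_n\to x,\quad b_n\in Ap_n,\quad b_n\rightharpoonup b\quad\Longrightarrow\quad b\in Ax. \tag{3.1}$$

To see this, put $q=J_\lambda(x-\lambda b)$ with $\lambda\omega<1$, so that $c=b+(q-x)/\lambda\in Aq$. If $q\ne x$, passing to the limit in $\langle j(q-p_n),c-b_n\rangle\le\omega\|q-p_n\|$ gives $1/\lambda\le\omega$, which is false. Hence $q=x$ and $b\in Ax$.

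For $v\in X$, define

$$p_\lambda=J_\lambda(x+\lambda v),\qquad v_\lambda=\frac{p_\lambda-x}{\lambda},\qquad b_\lambda=v_\lambda-v\in Ap_\lambda.$$

For each $a\in Ax$ we have $x=J_\lambda(x-\lambda a)$, so $\|v_\lambda\|\le\|v+a\|/(1-\lambda\omega)$. Thus $p_\lambda\to x$ and $b_\lambda$ is bounded as $\lambda\downarrow0$. Reflexivity and (3.1) give, for all $a\in Ax$ and $\xi\in X^*$,

$$\limsup_{\lambda\downarrow0}\|v_\lambda\|\le\|v+a\|,\qquad\liminf_{\lambda\downarrow0}\langle\xi,v_\lambda\rangle\ge\langle\xi,v\rangle-\sigma_{Ax}(-\xi). \tag{3.2}$$

(1) If $Ax=\{a\}$, then (3.2), applied to $\pm\xi$, gives $v_\lambda\rightharpoonup v+a$ and $\|v_\lambda\|\to\|v+a\|$. By the Kadec–Klee property, $x$ is regular. Apply Proposition 2.2 and (2.3).

(2) We show that whenever $H(\xi)<\infty$,

$$\langle\xi,y(0)-y(t)\rangle\le tH(\xi)+o(\ell), \tag{3.3}$$

uniformly over trajectories whose size $\ell$ tends to zero. The assertion then follows from Proposition 2.1 and (2.3).

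By positive homogeneity, assume $\|\xi\|=1$. Put $\beta=\sigma_{Ax}(-\xi)$, and fix $a\in Ax$ and $\varepsilon\in(0,1)$. We first find $p\ne x$ and $b\in Ap$ such that, with $\eta=j(p-x)$,

$$\|p-x\|<\varepsilon,\qquad\|\eta-\xi\|<\varepsilon,\qquad\langle-\eta,b\rangle<\beta+\varepsilon. \tag{3.4}$$

By reflexivity, there is a unit vector $v^0$ with $\langle\xi,v^0\rangle=1$, and then $j(v^0)=\xi$. Take $v=Rv^0$ with $R>|\beta|+1$. By (3.2), we can choose $\lambda$ so that $\|p_\lambda-x\|<\varepsilon$ and

$$\|v_\lambda\|\ge\langle\xi,v_\lambda\rangle>R-\beta-\varepsilon>0.$$

Set $p=p_\lambda$ and $b=b_\lambda$. Then $\eta=j(v_\lambda)$, and

$$\langle\eta,b\rangle=\|v_\lambda\|-R\langle\eta,v^0\rangle\ge\|v_\lambda\|-R>-\beta-\varepsilon.$$

On the other hand, dissipativity gives $\langle\eta,b\rangle\le\|a\|+\omega$. Therefore

$$\langle\eta,v^0\rangle=\frac{\|v_\lambda\|-\langle\eta,b\rangle}{R}\ge1-\frac{|\beta|+1+\|a\|+\omega}{R}.$$

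By Šmulyan's lemma, $\|\eta-\xi\|<\varepsilon$ if $R$ was chosen large enough. This proves (3.4).

Keep $p$ and $b$ fixed, and let $\ell\to0$. By (2.4), $y(r)\to x$ uniformly in $r$, so $j(y(r)-p)\to-\eta$ uniformly. Apply (2.1) to $y$ and the constant solution $p$:

$$\begin{aligned}
\|y(t)-p\|-\|y(0)-p\|&\le\int_0^t\big(\omega\|y(r)-p\|+\langle j(y(r)-p),b+u(r)\rangle\big)\,dr\\
&\le t\big(\omega\varepsilon+\langle-\eta,b\rangle+\sigma_U(-\eta)\big)+o(\ell)\\
&\le tH(\xi)+(1+\omega+N)\varepsilon t+o(\ell).
\end{aligned}$$

The norm is Fréchet differentiable at $x-p$, so the left-hand side equals $\langle\eta,y(0)-y(t)\rangle+o(\ell)$. Replacing $\eta$ by $\xi$ changes this by at most $2C_0\varepsilon\ell$. Hence

$$\langle\xi,y(0)-y(t)\rangle\le tH(\xi)+(1+\omega+N+2C_0)\varepsilon\ell+o(\ell).$$

Since $\varepsilon$ is arbitrary, (3.3) follows.

(3) Sufficiency is assertion 2. Suppose $H(\xi)>1$. We show that $\xi\notin\partial^FT^{f_\xi}(x)$.

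Choose $a\in Ax$ and $u\in U$ with $\langle-\xi,a+u\rangle>1$. Put $\xi^0=\xi/\|\xi\|$, choose a unit vector $v^0$ with $\langle\xi^0,v^0\rangle=1$, and let $\kappa=1+N+\sup_{a'\in Ax}\|a'\|$. For $R>2\kappa$, let $y$ be the trajectory with control $u$ on $[0,t]$, where

$$t=R\lambda,\qquad y(0)=J_\lambda(x+\lambda R^2v^0).$$

For fixed $R$ and small $\lambda$, (3.2) gives

$$\lambda(R^2-\kappa)\le\langle\xi^0,y(0)-x\rangle\le\|y(0)-x\|\le\lambda(R^2+\kappa). \tag{3.5}$$

Then (3.3) and (2.4) give, for all $r\in[0,t]$,

$$0<\lambda(R^2-2\kappa R)\le\langle\xi^0,y(r)-x\rangle\le\|y(r)-x\|\le\lambda(R^2+2\kappa R). \tag{3.6}$$

By reflexivity, strict convexity and the Kadec–Klee property, unit vectors $z_n$ with $\langle\xi^0,z_n\rangle\to1$ converge to $v^0$. So (3.6) implies $\|j(y(r)-x)-\xi^0\|\le\varepsilon_R$, where $\varepsilon_R$ depends only on $R$ and tends to zero as $R\to\infty$.

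Apply (2.1) to $y$ and the constant solution $x$, and use (3.5):

$$\begin{aligned}
\langle\xi^0,y(0)-y(t)\rangle&\ge\|y(0)-x\|-2\kappa\lambda-\|y(t)-x\|\\
&\ge t\big(\langle-\xi^0,a+u\rangle-2\kappa/R-\kappa\varepsilon_R\big)-O(\lambda^2).
\end{aligned}$$

Fix $R$ large. There is then $c>0$ with $\langle\xi,y(0)-y(t)\rangle\ge(1+c)t$ for all small $\lambda$. By (3.6), $f_\xi(y(t))=\langle\xi,y(t)-x\rangle$ and $\|y(0)-x\|\le(R+2\kappa)t$. Therefore

$$T^{f_\xi}(y(0))-\langle\xi,y(0)-x\rangle\le-ct\le-\frac{c}{R+2\kappa}\|y(0)-x\|.$$

Since $x\ne y(0)\to x$ as $\lambda\downarrow0$, we conclude that $\xi\notin\partial^FT^{f_\xi}(x)$. □

Under the two-sided hypothesis of [23], the operator may be multivalued at $x$.

**Corollary 3.1** *Let $X$ be reflexive with Fréchet differentiable norm, $A$ m-dissipative, and $Ax$ bounded. Suppose that $f$ is center Lipschitz at $x$ with constant $L$, and $L\sup\{\|a+u\|:a\in Ax,\ u\in U\}<1$. Then the Fréchet formula (1.3) holds.*

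*Proof* Condition (L) holds with $\tau=\infty$. Every $\xi\in\partial^Ff(x)$ has $\|\xi\|\le L$, so $H(\xi)<1$. Apply Theorem 3.1(2). □

Taking $f=I_S$ and writing $N_S^F(x)=\partial^FI_S(x)$, we obtain a formula for arbitrary targets.

**Corollary 3.2** *Let $X$ be a Hilbert space or an $L^q$ space with $1<q<\infty$. Suppose that $\operatorname{int}U\ne\emptyset$, $x\in S\cap D(A)$, and $Ax=\{a\}$. Then*

$$\partial^FT_S(x)=N_S^F(x)\cap\{\xi:\langle-\xi,a\rangle+\sigma_U(-\xi)\le1\}.$$

On a bounded domain $\Omega$, this applies at every point of $S\cap D(A)$ to the Dirichlet $p$-Laplacian in $L^2(\Omega)$, $1<p<\infty$, and to the porous medium operator in $H^{-1}(\Omega)$.

**Example 3.1** Assertion 1 can fail when $Ax$ is not a singleton. In the Euclidean plane, let $A=-\partial\|\cdot\|$, $U=\{u\}$ with $\|u\|=3/4$, $f=I_{\{0\}}$ and $x=0$. The function

$$V(z)=\tfrac{16}{7}(\|z\|+\langle u,z\rangle)$$

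decreases at unit rate along trajectories until they reach $0$. Thus $T^f=V$, and (L) and (C) hold. For a unit vector $v\perp u$, the functional $\xi=\frac{16}{7}(u+v)$ belongs to $\partial^FV(0)$. However, $H(\xi)=\|\xi\|-\langle\xi,u\rangle=11/7>1$.

**Example 3.2** Condition (C) cannot be omitted either. In $\ell^2$, let $A(z_n)=(-nz_n)$, $U=\{0\}$, $x=(n^{-2})$ and $f=I_{\{x\}}$. The point $x$ is not in the range of $e^{tA}$ for any $t>0$. Hence $T^f=f$ and $\partial^FT^f(x)=X^*$, although $Ax\ne0$.

For linear operators, the assumptions on the space can be removed at the cost of an additional constraint on $\xi$.

**Theorem 3.2** *Let $A$ be a linear generator on an arbitrary Banach space, and let $x\in D(A)\cap\operatorname{dom}f$.*

1. *Suppose that $x\in S_0$, and either (C) holds or $A$ generates a group. Then $\partial^FT^f(x)\subset\partial^Ff(x)\cap\{\xi:H(\xi)\le1\}$.*
2. *A functional $\xi$ is Fréchet stable if and only if $H(\xi)\le1$ and $\xi\in X^\odot$.*
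3. *If (L) and (C) hold and $t\mapsto e^{tA}$ is norm continuous on $(0,\infty)$, then*
$$\partial^FT^f(x)=\partial^Ff(x)\cap\{\xi:H(\xi)\le1\}\cap X^\odot.$$

*Proof* (1) Under (C), use (2.3) and Propositions 2.2 and 2.3. In the group case, the constant control $u$ steers

$$e^{-tA}x-\int_0^te^{-rA}u\,dr=x-t(Ax+u)+o(t)$$

to $x$ in time $t$. Hence $\langle-\xi,Ax+u\rangle\le1$ for every $\xi\in\partial^FT^f(x)$.

(2) If $H(\xi)\le1$ and $\xi\in X^\odot$, then (2.8) gives $\Delta_\xi(\delta)=o(\delta)$. Conversely, suppose $\Delta_\xi(\delta)=o(\delta)$. By (2.9),

$$\limsup_{t\downarrow0}n_\xi(t)\le\Delta_\xi(2d)/d\quad\text{for every }d>0,$$

so $\xi\in X^\odot$. Taking $d=0$ in (2.9) now gives $H(\xi)\le1$. Apply Proposition 2.3.

(3) It remains to show that every $\xi\in\partial^FT^f(x)$ lies in $X^\odot$. By Proposition 2.2, (2.5) holds. Fix $u\in U$ and $\varepsilon\in(0,1)$. Take $\delta>0$ small, and then $t\in(0,\varepsilon\delta]$ with $\|e^{tA}g-g\|\le\rho/2$. For $\|h\|=\delta$, put

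$$\theta=\frac2\rho\big(\|e^{tA}h\|+C_0t\big)\le\frac{4C_0\delta}{\rho}.$$

The trajectory with control $u$ starting at $x+h+\theta g$ is within $\rho\theta$ of $x+\theta g$ at time $t$. Thus, if $\delta$ is small enough,

$$\langle\xi,h+\theta g\rangle-\varepsilon\|h+\theta g\|\le T^f(x+h+\theta g)-f(x)\le t+C\theta.$$

It follows that $\langle\xi,h\rangle\le C_1(\|e^{tA}h\|+\varepsilon\|h\|)$, with $C_1$ independent of $\varepsilon,\delta,t,h$. By homogeneity, this holds for all $h\in X$.

The Hahn–Banach theorem gives $\xi=e^{tA^*}\eta+\zeta$ with $\eta\in X^*$ and $\|\zeta\|\le C_1\varepsilon$. Norm continuity implies $e^{tA^*}\eta\in X^\odot$. Since $X^\odot$ is closed and $\varepsilon$ is arbitrary, $\xi\in X^\odot$. □

**Corollary 3.3** *Let $A$ be a linear generator and $x\in D(A)$. The Fréchet formula (1.3) holds for all $f$ satisfying (L) and (C) if and only if $X^\odot=X^*$.*

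*Proof* Sufficiency follows from Theorem 3.2(1) and (2). For necessity, let $M\|\xi\|<1$. Then $H(\xi)<1$, and (1.3) gives $\xi\in\partial^FT^{f_\xi}(x)$. The proofs of Proposition 2.3 and Theorem 3.2(2) show that $\xi\in X^\odot$. Every functional is a multiple of such a $\xi$. □

For the heat semigroup on $L^1(\mathbb R^n)$, the space $X^\odot$ consists of the bounded uniformly continuous functions. So the assumptions on $X$ in Theorem 3.1(2) cannot simply be dropped.

## 4 Proximal subdifferential of the perturbed minimal time function

When $X$ is a Hilbert space, identify $X^*$ with $X$ and define

$$H^+(\xi):=\sigma_U(-\xi)+\inf_{\gamma,\rho>0}\ \sup\{\langle\gamma(p-x)-\xi,b\rangle:b\in Ap,\ \|p-x\|\le\rho\}.$$

The supremum is a localized form of the Fitzpatrick function [9]. Taking $p=x$ shows that $H^+\ge H$.

**Theorem 4.1** *Let $X$ be a Hilbert space and $x\in D(A)\cap\operatorname{dom}f$.*

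1. *If $x\in S_0$, $Ax$ is a singleton, and (C) holds, then $\partial^PT^f(x)\subset\partial^Pf(x)\cap\{\xi:H(\xi)\le1\}$.*
2. *If (L) holds, then $\partial^Pf(x)\cap\{\xi:H^+(\xi)<1\}\subset\partial^PT^f(x)$.*
3. *If $x\in\operatorname{int}D(A)$, then $H^+=H$. If $A=-\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous, then $H^+(\xi)\le\varphi'(x;\xi)+\sigma_U(-\xi)$.*

*Proof* (1) This follows from (2.3) and Theorem 3.1(1), since proximal subgradients are Fréchet subgradients.

(2) Let $H^+(\xi)<1$. Choose $\gamma,\rho>0$ such that

$$\langle\gamma(p-x)-\xi,b\rangle\le1-\sigma_U(-\xi)\quad\text{whenever }b\in Ap,\ \|p-x\|\le\rho.$$

Consider a strong solution that stays within distance $\rho$ of $x$. Differentiating $\frac\gamma2\|y-x\|^2-\langle\xi,y\rangle$ along it and integrating, we obtain

$$\langle\xi,y(0)-y(t)\rangle\le\frac\gamma2\|y(0)-x\|^2+t\big(1-\sigma_U(-\xi)\big)+\int_0^t\langle\gamma(y-x)-\xi,u\rangle\,dr.$$

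In a Hilbert space, every mild solution is a uniform limit of strong solutions whose forcings converge in $L^1$ [2,3]. The inequality therefore holds for all trajectories of sufficiently small size $\ell$. By (2.4), its right-hand side is at most $t+\gamma(\frac12+NC_0)\ell^2$. Thus $\Delta_\xi(\delta)=O(\delta^2)$, and Proposition 2.1 applies.

(3) A maximal monotone operator is locally bounded in the interior of its domain [3]. Applied to $\omega I-A$, this fact and (3.1) give the first claim. If $A=-\partial\varphi$ and $b\in Ap$, then

$$\langle\gamma(p-x)-\xi,b\rangle\le\gamma\big(\varphi(x+\xi/\gamma)-\varphi(p)\big).$$

Let $\rho\downarrow0$, using the lower semicontinuity of $\varphi$, and then let $\gamma\to\infty$. □

For the Dirichlet $p$-Laplacian in $L^2(\Omega)$, assertion 3 gives $H^+(\xi)=H(\xi)$ for all $\xi\in W_0^{1,p}(\Omega)\cap L^2(\Omega)$.

**Example 4.1** The strict inequality in assertion 2 is needed. Let $X=\mathbb R$, $Az=-\operatorname{sgn}(z)\sqrt{|z|}$, $U=[-1,1]$, $f=I_{\{0\}}$ and $x=0$. Then $H^+(\xi)=|\xi|$ and

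$$T^f(z)=\int_0^{|z|}\frac{dr}{1+\sqrt r}=|z|-\frac23|z|^{3/2}+O(z^2).$$

Hence $\partial^FT^f(0)=[-1,1]$, whereas $\partial^PT^f(0)=(-1,1)$.

In the linear case, the proximally stable functionals can be found exactly.

**Theorem 4.2** *Let $A$ be a linear generator on an arbitrary Banach space, and let $x\in D(A)\cap\operatorname{dom}f$.*

1. *Under the hypotheses of Theorem 3.2(1), $\partial^PT^f(x)\subset\partial^Pf(x)\cap\{\xi:H(\xi)\le1\}$.*
2. *A functional $\xi$ is proximally stable if and only if one of the following holds:*

   *(a) $H(\xi)<1$ and $\|e^{tA^*}\xi-\xi\|=O(\sqrt t)$ as $t\downarrow0$;*

   *(b) $H(\xi)=1$ and $\xi\in D(A^*)$.*

*Proof* (1) Combine (2.3) and Theorem 3.2(1).

(2) By Proposition 2.3, we must characterize the condition $\Delta_\xi(\delta)=O(\delta^2)$.

In case (a), put $c=1-H(\xi)>0$ and let $m_\xi(t)\le K\sqrt t$ for small $t$. For such $t$, decreased further if necessary, the right-hand side of (2.8) is at most

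$$Kd\sqrt t-\frac{ct}{2}\le\frac{K^2d^2}{2c}.$$

In case (b), $m_\xi(t)=O(t)$, so that right-hand side is $O(td+t^2)$. Both cases give $\Delta_\xi(\delta)=O(\delta^2)$.

Conversely, let $\Delta_\xi(\delta)\le\gamma\delta^2$ for small $\delta$. Taking $d=\sqrt t$ in (2.9) gives $n_\xi(t)=O(\sqrt t)$. Taking $d=0$ then gives $H(\xi)\le1$. If $H(\xi)<1$, we have (a).

If $H(\xi)=1$, take $d=(M+1)t$ in (2.9). For small $t$,

$$(M+1)n_\xi(t)\le Mm_\xi(t)+\gamma(M+2)^2t.$$

The right-hand side is nondecreasing in $t$, so $n_\xi$ may be replaced by $m_\xi$ on the left. Hence $m_\xi(t)\le\gamma(M+2)^2t$, and $\xi\in D(A^*)$. □

**Corollary 4.1** *Let $A$ be a linear generator and $x\in D(A)$. The proximal formula (1.3) holds for all $f$ satisfying (L) if and only if $A$ is bounded.*

*Proof* If $A$ is bounded, it generates a group and $D(A^*)=X^*$, so Theorem 4.2 gives (1.3).

Conversely, suppose (1.3) holds for all such $f$. Every $\xi$ with $M\|\xi\|<1$ is then proximally stable. By Theorem 4.2 and scaling, $n_\xi(t)=O(\sqrt t)$ for every $\xi\in X^*$. The uniform boundedness principle gives $\|e^{tA}-I\|=O(\sqrt t)$. A uniformly continuous semigroup has a bounded generator [8]. □

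For $A=0$ we have $X^\odot=D(A^*)=X^*$. In Banach spaces, Theorems 3.1 and 4.1 of [23] are therefore special cases of Theorems 3.2 and 4.2 above.
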